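# Dimension-free validity of bootstrap confidence balls for distributed nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer regression averages $P$ local estimators, and resampling them gives a cheap $L_2$-confidence ball. This is Efron's bootstrap applied to a few observations of very high dimension. The available theory covers it only when the effective dimension is small compared with $P$. We show that no such restriction is needed. For i.i.d. observations in any Hilbert space and any level of at least $0.877$, Efron's ball has asymptotically at least nominal coverage and the oracle radius. The only assumption is a Lindeberg condition on the fourth power of the norm, and nothing is required of the covariance. A bounded fourth moment is not enough. For bounded observations the worst-case undercoverage is $P^{-1/3+o(1)}$, and coverage is asymptotically exact if and only if the effective rank is $o(P)$. For Kernel Ridge Regression we obtain honest balls with an arbitrarily slowly growing number of machines and determine how much undersmoothing they need.

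## 1. Introduction

On large datasets nonparametric regression is limited by computation as much as by statistics. In the frequentist setting one observes
$$y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent covariates $X_i\sim\pi$ and centered noise. Kernel Ridge Regression (KRR), or equivalently the mean of Gaussian Process Regression, costs $O(n^3)$ operations. Zhang et al. (2015) showed that one may split the sample into $P$ parts and average the local fits without losing the minimax rate.

Avanesov (2020) proposed to quantify the error of the average by resampling the local fits themselves. His validity theorem concerns KRR and requires $P\gg N^2$, where $N$ is the effective dimension of the estimator. Machine-level resampling for simultaneous intervals is studied by Yu et al. (2020) and Avanesov (2021). Aggregated posteriors are studied by Hadji et al. (2022).

The procedure can be run with any learner. For a general learner, however, one can usually control only the norm of the error, and the spectrum of its covariance is out of reach. Moreover, the effective dimension often exceeds the number of machines. This raises a basic question about the bootstrap of Efron (1979): *is its confidence ball valid under a condition on the norm of the observations alone?*

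For a fixed distribution the bootstrap is consistent (Giné and Zinn, 1990), but the distribution of a local fit changes with $n$. Non-asymptotic results for balls restrict the dimension $d$ or the spectrum (Zhilova, 2020; Chakraborty and Das, 2026). For isotropic data, Fang and Koike (2020) prove consistency when $d=o(P^{3/4})$ under coordinatewise fourth moments, and when $d=o(P)$ under sub-Gaussianity. The sharp Gaussian approximations also involve the spectrum (Zalesskii et al., 1991; Naumov et al., 2026). Without spectral conditions, approximation over all radii can be as slow as $P^{-1/12}$ under third moments (Huang and Orbanz, 2024).

In higher dimension the bootstrap is known to misestimate variances (El Karoui and Purdom, 2018; Wang and Xu, 2022), and the usual response is to change the method. Wang and Xu (2022) use a randomization test that allows any covariance, provided all positive quadratic forms of the data have bounded kurtosis. Arlot et al. (2010), Austern and Syrgkanis (2020) and Maillard and Saumard (2026) obtain guarantees for corrected thresholds.

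The main contribution of this paper is a positive answer for the unmodified bootstrap (Theorem 1). To our knowledge it is the first coverage guarantee for Efron's ball that is uniform over all dimensions and covariances. It holds even where the bootstrap is inconsistent. Theorem 2 shows that the moment threshold and the exponent $1/3$ are sharp. Theorem 3 applies the result to distributed KRR. It replaces the condition $P\gg N^2$ by $P\to\infty$ and corrects the undersmoothing condition of Avanesov (2020).

### 1.1 Notation

$\mathbb H$ is a separable Hilbert space with norm $\|\cdot\|$. For an operator, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. For a random element, $|X|_r=(\mathbb E\|X\|^r)^{1/r}$. The quantile of a real random variable is $q_\beta(X)=\inf\{t:\mathbb P(X\le t)\ge\beta\}$. The variables $g,g',g_j$ are independent and standard normal, with distribution function $\Phi$ and density $\varphi$.

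Positive constants $c,C$ may change from line to line. They depend only on the parameters declared fixed, and never on $\mathbb H$, $P$ or $n$. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

## 2. The algorithm

Split the sample into $P$ parts of size $n_0=n/P$. Run the same learner independently on each part, obtaining $\hat f_1,\dots,\hat f_P\in\mathbb H$, and put $\bar f=P^{-1}\sum_p\hat f_p$. In the leading example $\mathbb H=L_2(\pi)$ and the learner is KRR:
$$\hat f_p=\arg\min_f\Big\{\frac1{n_0}\sum_{i\in\text{part }p}(y_i-f(X_i))^2+\rho\|f\|^2_{\mathcal H_k}\Big\}.$$

Draw $\hat f_1^\flat,\dots,\hat f_P^\flat$ with replacement from the local estimators and let $\bar f^\flat$ be their average. Write $\mathbb P^\flat$ and $\mathbb E^\flat$ for probability and expectation given the data. Let $r^\flat_\beta$ be the $\beta$-quantile of $\|\bar f^\flat-\bar f\|$ under $\mathbb P^\flat$. We study the coverage
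$$\mathcal C=\mathbb P\{\|\bar f-f^*\|\le r_\beta^\flat\},$$
and we compare $r_\beta^\flat$ with the oracle radius $r_\beta=q_\beta(\|\bar f-f^*\|)$.

**Remark 1.** Any Hilbert norm is allowed, for example the empirical norm over an independent sample of covariates. When $f^*=\mathbb E\hat f_1$, the set is the ordinary bootstrap ball for the mean of $P$ i.i.d. observations.

## 3. Theoretical analysis

### 3.1 Assumptions

The general result uses a single assumption.

**Assumption 1 (Fourth moment).** The elements $\hat f_p$ are i.i.d., and $W=\hat f_1-\mathbb E\hat f_1$ satisfies $0<M_4:=\mathbb E\|W\|^4<\infty$.

Let $\Gamma$ be the covariance operator of $W$ and define
$$v^2=\|\Gamma\|_F^2+\frac{M_4}{P},\qquad \kappa=\frac{M_4}{Pv^2},\qquad b=\frac{P\,\|\mathbb E\hat f_1-f^*\|^2}{v}.$$
Here $\kappa\in(0,1)$ compares the effective dimension with $P$, and $b$ measures the bias. Let $\omega\in(0,1]$ be the smallest number such that
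$$\mathbb E\big[\|W\|^4\,\mathbf 1\{\|W\|^4>\omega PM_4\}\big]\le\omega^{4/3}M_4 .$$
It depends only on $P$ and the law of the scalar $\|W\|$. The condition $\omega\to0$ is the Lindeberg condition for $\|W\|^4$.

The next three assumptions are used only for KRR. Let $k=\sum_j\mu_j\,\phi_j\otimes\phi_j$ be the Mercer expansion of the kernel with respect to $\pi$.

**Assumption 2 (Polynomial eigendecay).** $\mu_j\asymp j^{-2s}$ for some $s>1/2$.

**Assumption 3 (Bounded leverage).** $\sum_j\frac{\mu_j}{\mu_j+\rho}\phi_j(x)^2\le C\rho^{-1/(2s)}$ for all $x$ and all $\rho\le1$.

Under Assumption 2 this holds whenever the eigenfunctions are uniformly bounded.

**Assumption 4 (Noise).** The $\varepsilon_i$ are i.i.d., centered and independent of the covariates. They have variance $\sigma^2>0$ and a finite moment of some order $r>4$.

### 3.2 Theoretical results

Define
$$\beta_0=\mathbb P\{\chi^2_1\le\operatorname{median}(\chi^2_3)\}\approx0.876 .$$
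The levels $0.90$, $0.95$ and $0.99$ all exceed $\beta_0$.

**Theorem 1.** Fix $\beta\in(\beta_0,1)$ and $\delta\in(0,1/3)$. There are $c,C>0$, depending only on $\beta$ and $\delta$, such that under Assumption 1
$$c\kappa-C\big(\omega^{1/3-\delta}+b^{1/3}\big)\ \le\ \mathcal C-\beta\ \le\ C\big(\kappa^{1/3}+\omega^{1/3-\delta}+b^{1/3}\big).\tag{1}$$
Moreover, $\mathcal C\le C/b$. Along any sequence of problems with $\omega\to0$ and $b\to0$, we have $r_\beta^\flat/r_\beta\to1$ in probability and $r_\beta^2\asymp\operatorname{tr}\Gamma/P$.

When $b=0$, the covariance enters the lower bound only through the positive term $c\kappa$. Dropping that term gives a guarantee that is uniform over all covariances.

**Corollary 1.** Let $f^*=\mathbb E\hat f_1$ and fix $K$.

1. If $|W|_r\le K|W|_2$ for a fixed $r>4$, then $\mathcal C\ge\beta-CP^{-\frac{r-4}{3r+4}+\delta}$.
2. If $\|W\|\le K|W|_2$ almost surely, then $\mathcal C\ge\beta-CP^{-1/3+\delta}$.

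In both cases, as $P\to\infty$, we have $\mathcal C\to\beta$ if and only if $(\operatorname{tr}\Gamma)^2/\|\Gamma\|_F^2=o(P)$.

*Proof.* In the first case, the expectation defining $\omega$ is at most $K^rM_4(\omega P)^{1-r/4}$. Hence $\omega^{1/3}\le K^{4/3}P^{-(r-4)/(3r+4)}$. In the second case $\omega\le K^4/P$. In both, $M_4\asymp(\operatorname{tr}\Gamma)^2$, so the last condition is equivalent to $\kappa\to0$. ∎

The usual proof of bootstrap validity shows that the true law and the bootstrap law are close. Here they need not be, and we compare their quantiles instead. After a common centering and scaling, the squared error is approximated by a Gaussian quadratic form $Q$, and its bootstrap counterpart by
$$Q^\flat=Q+\zeta+\sqrt{2\kappa}\,g' .$$
The term $\zeta$ is linear in the Gaussian variables and may depend on $Q$. The last term comes from the random multiplicities of the resampled points.

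The proof then has two parts. First, above level $\beta_0$ the extra terms raise the quantile by at least $c\kappa$. Second, at such levels both approximations hold with error nearly $(\omega\kappa)^{1/4}$, up to a small multiple of $\kappa$. No eigenvalue condition is needed, because a convex quadratic statistic can be degenerate only near the bottom of its range. So whenever the Gaussian approximation deteriorates, the safety margin grows faster, and
$$\max_{\kappa>0}\big\{(\omega\kappa)^{1/4}-\kappa\big\}\asymp\omega^{1/3}.$$
The details are in Appendix A. The next result, proved in Appendix B, shows that the exponent and the moment threshold are sharp.

**Theorem 2.** Fix $\beta\in(\beta_0,1)$ and let $f^*=\mathbb E\hat f_1$.

1. For every large $P$ there is a law with $1/2\le\|W\|\le2$ and $\mathcal C\le\beta-cP^{-1/3}$.
2. For every $\lambda\in(0,1)$ there is $K$ such that, for every $P\ge2$, some law with $|W|_4\le K|W|_2$ has $\mathcal C\le\lambda+P^{-2}$.
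3. For every $r\in[2,4)$ there are laws with $|W|_r\le C|W|_2$ and $\mathcal C\to0$ as $P\to\infty$.

**Remark 2.** Both the resampling scheme and the geometry matter. With Rademacher multipliers, or with an $\ell_q$-norm for $1\le q<2$, coverage can tend to zero although $1/2\le\|W\|\le2$. The examples are in Appendix B.

We now return to KRR. Put $N=\rho^{-1/(2s)}$ and $\mathcal F=\{f:\sum_jj^{2s_\circ}\langle f,\phi_j\rangle^2\le1\}$, where $s\le s_\circ\le2s$.

**Theorem 3.** Impose Assumptions 2–4 and fix $\beta\in(\beta_0,1)$. Let $n\to\infty$ with $P\to\infty$, $PN\log n=o(n)$ and $n=O(N^{2s_\circ+1})$. Put
$$b_n=nN^{-2s_\circ-1}\sqrt{\min(N,P)}.$$

1. If $b_n\to0$, then $\liminf_n\inf_{f^*\in\mathcal F}\mathcal C\ge\beta$. Along any sequence $f^*_n\in\mathcal F$, we have $r^\flat_\beta/r_\beta\to1$ in probability and $r_\beta\asymp\sqrt{N/n}$, and $\mathcal C\to\beta$ if and only if $P/N\to\infty$.
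2. If $b_n\to\infty$, then $\inf_{f^*\in\mathcal F}\mathcal C\to0$.

The proof is in Appendix C. The theorem identifies the price of undersmoothing. The choice $N=(nP)^{1/(2s_\circ+1)}$ gives an honest ball of radius of order
$$n^{-\frac{s_\circ}{2s_\circ+1}}\,P^{\frac1{4s_\circ+2}} .$$
Since $P$ may grow arbitrarily slowly, this is within any diverging factor of the minimax rate, for every $s>1/2$. By contrast, uniformly *exact* coverage forces $P\gg N$ and $b_n=O(1)$. Then $N\ge cn^{2/(4s_\circ+1)}$, and the loss is polynomial.

**Remark 3.** For $\rho=n^{-2s/(2s+1)}$ and $P\ge N$ we have $b_n=N^{1/2-2(s_\circ-s)}$. Theorem 3 of Avanesov (2020) asserts consistency, uniformly over $\mathcal F$, whenever $s_\circ>s$ and $P\gg N^2\log^2n$. Our Theorem 3 shows that this fails for $s<s_\circ<s+1/4$ (take $s>3/2$, so that such $P$ are admissible). The worst-case coverage then tends to zero. For $s_\circ>s+1/4$ exact coverage does hold, and $P\gg N$ suffices.

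## 4. Conclusion and future work

Resampling local estimators gives valid confidence balls for any learner whose bias is small and whose error norm has slightly more than four moments. The dimension and the covariance decide only whether the ball is exact or conservative. In either case the radius is asymptotically that of the oracle.

Several questions remain. We have not removed $\delta$ from the exponent, and we do not know the smallest level at which Theorem 1 holds. The theorem fails in $\ell_q$ for $q<2$, and we do not know whether it holds for $2<q<\infty$.

## Appendix A. Bootstrap validity proof

Lemmas 2–5 are proved in Appendix D. The cited results (T1)–(T7) are stated in Appendix E.

An *array* is a family of i.i.d. centered pairs $(Y_p,\ell_p)\in\mathbb H\times\mathbb R$, $p\le P$. With an array we associate
$$\Sigma=P\,\mathbb E\,Y_1\otimes Y_1,\quad\Lambda=\|\Sigma\|_F,\quad S=\sum_pY_p,\quad U=\sum_{p\ne q}\langle Y_p,Y_q\rangle,\quad V=U+\sum_p\ell_p .$$
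Its *Gaussian counterpart* is $G=\|Z\|^2-\operatorname{tr}\Sigma+\zeta$, where $(Z,\zeta)$ is centered Gaussian with the covariance of $(S,\sum_p\ell_p)$. Diagonalizing $\Sigma$ shows that $G$ is a *Gaussian form*:
$$G=\sum_j\big(\lambda_j(g_j^2-1)+a_jg_j\big),\qquad\lambda_j\ge0,\quad\sum_j(\lambda_j^2+a_j^2)<\infty .$$

Here and in Appendix D, $\epsilon\le1$ bounds the size of the summands, and $u=\epsilon^{\delta'}$ for a fixed $\delta'\in(0,1/20]$. We write $X\prec a$ if $|X|_r\le C_ra$ for every $r\ge2$. "With high probability" (w.h.p.) means with probability at least $1-C\epsilon^2$. By Markov's inequality, $X\prec a$ implies $\|X\|\le au^{-1/4}$ w.h.p. For a test function, $[h]=\max_{1\le k\le3}\|h^{(k)}\|_\infty$.

### A.1 Normalization and the bound $\mathcal C\le C/b$

Put $\xi_p=(\hat f_p-\mathbb E\hat f_p)/\sqrt{Pv}$ and $d=\sqrt{P/v}\,(\mathbb E\hat f_1-f^*)$. In the rest of this appendix $\Sigma,\Lambda,S,U$ refer to the array $(\xi_p,0)$, and $Q$ is its Gaussian counterpart. Then
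$$P\,\mathbb E\|\xi_1\|^4=\kappa,\qquad\Lambda^2+\kappa=1,\qquad\|d\|^2=b .$$

Given the data, the *bootstrap array* consists of $Y_p^\flat$ drawn uniformly from $\{\xi_q-S/P\}_q$ and $\ell_p^\flat=\|Y_p^\flat\|^2-\mathbb E^\flat\|Y_1^\flat\|^2$. Its operator and statistic are
$$\hat\Sigma=\tilde\Sigma-\frac{S\otimes S}P,\qquad V^\flat=\Big\|\sum_pY_p^\flat\Big\|^2-\operatorname{tr}\hat\Sigma,\qquad\text{where }\tilde\Sigma=\sum_p\xi_p\otimes\xi_p .$$
Let $\hat q$ be the $\beta$-quantile of $V^\flat$ under $\mathbb P^\flat$, and let $R=\|S\|^2/P+2\langle S,d\rangle+b$. Then
$$(r_\beta^\flat)^2=\frac vP(\operatorname{tr}\hat\Sigma+\hat q),\qquad\|\bar f-f^*\|^2=\frac vP(\operatorname{tr}\hat\Sigma+U+R).\tag{2}$$
Hence $\mathcal C=\mathbb P(U+R\le\hat q)$.

Let $\mathbf K=(\langle\xi_p,\xi_q\rangle)_{p,q}$ be the Gram matrix. We have
$$\|\hat\Sigma\|_F\le\|\tilde\Sigma\|_F=\|\mathbf K\|_F,\qquad P\,\mathbb E^\flat(\ell_1^\flat)^2\le P\,\mathbb E^\flat\|Y_1^\flat\|^4\le16\sum_p\|\xi_p\|^4\le16\|\mathbf K\|_F^2.\tag{3}$$
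So $V^\flat$ is centered with conditional variance at most $18\|\mathbf K\|_F^2$, and $\hat q\le C\|\mathbf K\|_F$. Also $\mathbb E\|\mathbf K\|_F^2\le1$, $\mathbb EU^2\le2$ and $\mathbb E\langle S,d\rangle^2\le b$. Coverage requires one of $\hat q$, $|U|$, $2|\langle S,d\rangle|$ to be at least $b/3$. Chebyshev's inequality gives $\mathcal C\le C/b$.

### A.2 The bootstrap law

Inequality (1) is trivial unless $\omega$ and $b$ are below a small constant, which we now assume. Until Section A.4 we also assume $\|W\|^4\le\omega PM_4$. The minimality of $\omega$ is not used. Then
$$\|\xi_p\|\le\epsilon/2\quad\text{and}\quad\|Y^\flat_p\|\le\epsilon,\qquad\text{where }\epsilon=2(\omega\kappa)^{1/4}.$$
By (T1),
$$\|\tilde\Sigma-\Sigma\|_F\prec\sqrt\kappa+\epsilon^2,\qquad\|S\|^2/P\prec\epsilon^2,\qquad\sum_p\|\xi_p\|^4\prec\kappa+\epsilon^4.\tag{4}$$

Put $w_p=\|\xi_p\|^2-\mathbb E\|\xi_1\|^2$ and let $\eta_p$ be independent random signs. Define $Q^\flat$ as the Gaussian counterpart of the array
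$$\big(\xi_p,\ w_p+\eta_p\sqrt{2\kappa/P}\big).\tag{5}$$
Thus $Q^\flat=Q+\zeta+\sqrt{2\kappa}\,g'$, where $\operatorname{Var}\zeta\le\kappa$ and $g'$ is independent of the rest. In particular $2\le\operatorname{Var}Q^\flat\le3$.

**Lemma 1.** For every smooth bounded $h$, $\ \mathbb E^\flat h(V^\flat)-\mathbb Eh(Q^\flat)\prec\epsilon[h]$.

*Proof.* Put $D=4(1+\|\mathbf K\|_F)$, so that $D\prec1$ by (4). Let $\mathbf g=(g_1,\dots,g_P)$, $\mathbf e=P^{-1/2}(1,\dots,1)$ and $J=I-\mathbf e\mathbf e^T$. Write $\mathbb E_g$ for expectation over $\mathbf g$ alone.

*Gaussian approximation.* The Gaussian counterpart of the bootstrap array is
$$\hat G=\mathbf g^TJ\mathbf KJ\mathbf g-\operatorname{tr}(J\mathbf KJ)+\mathbf g^TJ\big(w-2P^{-1/2}\mathbf K\mathbf e\big).$$
By (3) and Lemma 4, $|\mathbb E^\flat h(V^\flat)-\mathbb E_gh(\hat G)|\le CD^3\epsilon[h]$.

*Removing the centering.* Let $\tilde V=\mathbf g^T\mathbf K\mathbf g-\operatorname{tr}\mathbf K+\mathbf g^Tw$. We have
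$$\|\mathbf K-J\mathbf KJ\|_F\le3\|\mathbf K\mathbf e\|,\qquad\|\mathbf K\mathbf e\|^2=\langle\tilde\Sigma S,S\rangle/P\prec\epsilon^2,\qquad\mathbf e^Tw\prec\epsilon^2 .$$
Hence $\mathbb E_g|\hat G-\tilde V|\prec\epsilon$. It remains to study $\Psi=\mathbb E_gh(\tilde V)$.

*The mean of $\Psi$.* Unconditionally, $\tilde V$ is the statistic of the array $\big(g_p\xi_p,\ (g_p^2-1)\|\xi_p\|^2+g_pw_p\big)$. This array has the same covariance as (5) and satisfies the hypotheses of Lemma 4 with an absolute constant in place of $D$. So $|\mathbb E\Psi-\mathbb Eh(Q^\flat)|\le C\epsilon[h]$.

*Concentration of $\Psi$.* The terms of $\tilde V$ involving the index $p$ have mean zero in $g_p$. If $\xi_p$ is given the value $y$, their sum has second $\mathbb E_g$-moment at most $C\phi(y)$, where
$$\phi(y)=\langle\tilde\Sigma y,y\rangle+\|y\|^4+\mathbb E\|\xi_1\|^4 .$$
By Taylor's formula, replacing $\xi_p$ by an independent copy $\xi_p'$ changes $\Psi$ by at most $C[h](\phi(\xi_p)+\phi(\xi_p'))$. We have $\phi(y)\le CD\epsilon^2$ for $\|y\|\le\epsilon$, and $\sum_p(\phi(\xi_p)+\mathbb E'\phi(\xi_p'))\le CD^2$. The sum of squared changes in (T2) is therefore at most $C[h]^2D^3\epsilon^2$. This gives $\Psi-\mathbb E\Psi\prec\epsilon[h]$. ∎

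### A.3 Proof of Theorem 1 in the bounded case

Let $F,F^\flat$ be the distribution functions of $Q,Q^\flat$, and let $q,q^\flat$ be their $\beta$-quantiles. By Lemma 2(b), $q^\flat\ge2t_0$ for a constant $t_0>0$.

**Step 1: approximation.** We claim that, for some $e$ with $\epsilon\le e\le\epsilon^{1-10\delta'}+\epsilon^{1/30}\kappa$,
$$|\hat q-q^\flat|\le Ce\ \text{ w.h.p.},\qquad F(t-e)-Ce\le\mathbb P(U\le t)\le F(t+e)+Ce\quad(t\ge t_0).\tag{6}$$

First, (6) always holds with $e=\epsilon^{1/5}$, and then for all real $t$. Take a smooth $h$ lying between the indicators of $(-\infty,t]$ and $(-\infty,t+e]$, with $[h]\le Ce^{-3}$. Then $\epsilon[h]u^{-1/4}\le Ce$. Lemma 4 gives the statement about $U$. Lemma 1 gives the same inequalities for $\mathbb P^\flat(V^\flat\le t)$ and $F^\flat$, w.h.p. for each fixed $t$. We apply them at $t=q^\flat\pm C_1e$ with $C_1$ large and use Lemma 2(a) to locate $\hat q$. If $\kappa>\epsilon^{1/6}$, then $\epsilon^{1/5}\le\epsilon^{1/30}\kappa$ and the claim follows.

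Now let $\kappa\le\epsilon^{1/6}$. The arrays $(\xi_p,0)$ and (5) satisfy the hypotheses of Lemma 5. By (3) and (4), so does the bootstrap array w.h.p. Thus, for $t\ge t_0$, the distribution functions of $U$, $Q$, $V^\flat$ and $Q^\flat$ can be replaced by expectations of $h_t$, at a cost $C\epsilon u^{-6}$. Since $[h_t]\le Cu^{-9}$, Lemmas 4 and 1 give
$$|\mathbb P(U\le t)-F(t)|+|\mathbb P^\flat(V^\flat\le t)-F^\flat(t)|\le C\epsilon u^{-10}\quad\text{w.h.p.}$$
As before, this yields (6), now with $e=\epsilon^{1-10\delta'}$.

By (4) and Chebyshev's inequality, $|R|\le\epsilon+2b^{1/3}$ outside an event of probability $C(\epsilon^2+b^{1/3})$. With $e'=e+b^{1/3}$ we conclude that
$$F(q^\flat-Ce')-Ce'\le\mathcal C\le F(q^\flat+Ce')+Ce'.\tag{7}$$

**Step 2: the safety margin.** We show that
$$c\kappa\le q^\flat-q\le C\kappa^{1/3}.\tag{8}$$
By Lemma 2(b), deleting $\zeta$ cannot raise the quantile, so $q^\flat\ge q_\beta(Q+\sqrt{2\kappa}g')$. By Lemma 2(a), $Q$ has the law of $\psi(g)$ with $\psi$ convex. Let $z=\Phi^{-1}(\beta)$ and $a=\psi'(z)\le C$. Then $\psi(g)\ge q+a(g-z)$, and therefore
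$$q^\flat\ge q+z\big(\sqrt{a^2+2\kappa}-a\big)\ge q+c\kappa .$$
For the upper bound, $\mathbb E(Q^\flat-Q)^2\le3\kappa$ gives $F^\flat(q+\kappa^{1/3})\ge\beta-3\kappa^{1/3}$. Lemma 2(a) for $Q^\flat$, together with $q^\flat-q\le C$, completes (8).

**Step 3: coverage.** We use (7), (8) and Lemma 2(a) for $Q$, whose variance is $2\Lambda^2\le2$. If $e'$ is at most a small multiple of $\kappa$, then $F(q^\flat-Ce')\ge\beta+c\kappa$. Otherwise $\kappa\le Ce'$ is small, so $\Lambda\ge1/2$ and $F(q^\flat-Ce')\ge\beta-Ce'$. In both cases
$$\mathcal C-\beta\ge c\kappa-Ce' .$$
Similarly, $\mathcal C-\beta\le C(\kappa^{1/3}+e')$ when $\kappa\le1/2$, and this bound is trivial when $\kappa>1/2$.

The part $\epsilon^{1/30}\kappa$ of $e$ is absorbed by $c\kappa$. Put $\alpha=(1-10\delta')/4$. For any small $c_1>0$, Young's inequality gives
$$\epsilon^{1-10\delta'}\le2(\omega\kappa)^\alpha\le c_1\kappa+C\omega^{\alpha/(1-\alpha)} .$$
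Since $\alpha/(1-\alpha)\to1/3$ as $\delta'\to0$, this proves (1).

**Step 4: radius.** Let $\omega,b\to0$ and put $T=\operatorname{tr}\Sigma$. We have $T\ge\max(\Lambda,\kappa/\epsilon^2)\ge1/2$, so $\kappa^{1/3}=o(T)$. By (T1) and (4), $\operatorname{tr}\hat\Sigma-T\prec\sqrt\kappa+\epsilon^2$. With (6) and (8) this gives $\operatorname{tr}\hat\Sigma+\hat q=T+q+o_{\mathbb P}(T)$.

Also $\operatorname{tr}\hat\Sigma+U+R=T+U+o_{\mathbb P}(T)$. By (6) with $e=\epsilon^{1/5}$ and Lemma 2(a), its quantile at any level $\beta+o(1)$ is $T+q+o(T)$. Since $0\le q\le C\Lambda\le CT$ and $vT=\operatorname{tr}\Gamma$, both claims about the radius follow from (2).

### A.4 Truncation

In general, put $L^4=\omega PM_4$ and replace $W$ by $W'=W\mathbf 1\{\|W\|\le L\}$ in every local estimator. By the definition of $\omega$, the sample changes with probability at most $P\omega^{4/3}M_4/L^4=\omega^{1/3}$. The same definition gives
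$$|W-W'|_4\le\omega^{1/3}M_4^{1/4},\qquad\|\Gamma-\operatorname{Cov}W'\|_F\le\frac{2\omega^{4/3}M_4}{L^2}\le2\omega^{5/6}v,$$
$$\frac{P\|\mathbb EW'\|^2}{v}\le\frac Pv\Big(\frac{\omega^{4/3}M_4}{L^3}\Big)^2\le\omega^{7/6}.$$
So $M_4$, $v$ and $\kappa$ change by bounded factors, and the new bias parameter is at most $C(b+\omega)$. The trace of the covariance decreases by at most $2\omega^{5/6}v$, while the new trace is at least $cv$ by Step 4. The truncated problem satisfies the boundedness assumption with $C\omega$ in place of $\omega$. Theorem 1 follows from the bounded case. ∎

## Appendix B. Proof of the lower bounds

Let $e_0,e_1,\dots$ be orthonormal. Let $I$ be Bernoulli with mean $\mu/P\le1/2$, let $\eta$ be a random sign, and let $J$ be uniform on $\{1,\dots,P^4\}$, all independent. Take $f^*=0$ and let the $\hat f_p$ be copies of
$$W=a\,(I-\mu/P)\,e_0+(1-I)\,\eta\,e_J .$$
Outside an event of probability $P^{-2}$ the indices $J_p$ are distinct, which we assume. Put $B=\sum_pI_p$ and $m=P-B$. Then
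$$\|P\bar f\|^2=a^2(B-\mu)^2+m .$$
Suppose that $B+j$ bootstrap draws select points with $I_p=1$. Let $X$ be the number of coinciding pairs among the other $m-j$ draws. A direct computation gives
$$\|P(\bar f^\flat-\bar f)\|^2=a^2j^2+2X+j .$$
The coincidences are pairwise independent. So, given $j$, the variable $2X+j$ has mean $m-j-1+(j^2+j)/m$ and variance $2(m-j)(m-j-1)(m-1)/m^2$.

**Parts 2 and 3.** Take $\mu=\lambda$ and $a^2\lambda^2=\sqrt{2P/(1-\beta)}$. With probability at least $1-\lambda$ we have $B=0$. The bootstrap statistic then has mean $P-1$ and variance at most $2P$. By Chebyshev's inequality its $\beta$-quantile is below $P+a^2\lambda^2=\|P\bar f\|^2$. Hence $\mathcal C\le\lambda+P^{-2}$.

Moreover, $\mathbb E\|W\|^2\ge1/2$ and $\mathbb E\|W\|^r\le C(1+a^r\lambda/P)$. For $r=4$ the last bound is at most $C\lambda^{-3}$. For $r<4$ and $\lambda=1/\log P$ it stays bounded.

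**Part 1.** The idea is to reproduce the lattice oscillation of the binomial Wald interval (Brown et al., 2002) at a scale where it exceeds the safety margin. Take $a=1$ and $\mu\in[DP^{2/3},2DP^{2/3}]$, where $D$ is a large constant. Define $z$ by $2\Phi(z)-1=\beta$. Outside an event of probability $o(1/P)$ we have $\mu/2\le B\le2\mu$. Put $\nu=B(1-B/P)$, the bootstrap variance of $j$.

By (T5) and the conditional moments above,
$$\mathbb P^\flat\big(\|P(\bar f^\flat-\bar f)\|^2-m\le t\big)=\mathbb E^\flat\,\Phi\Big(\frac{t-j^2+j}{\sqrt{2m}}\Big)+O(P^{-1/2}).$$
Let $t\asymp\nu$. By (T6), the expectation equals $\sum_jH(j)+o(\nu^{-1/2})$, where
$$H(y)=\varphi_\nu(y)\,\Phi\big((t-y^2+y)/\sqrt{2m}\big).$$
The sum differs from $\int H$ by at most $\int|H''|\le C(m^{-1/2}+\nu^{-1})$.

The integral $\int H$ is the expectation over $g$ of the integral of $\varphi_\nu$ over $\{(y-\frac12)^2\le t+\frac14-\sqrt{2m}\,g\}$. By symmetry, the integral of $\varphi_\nu$ over an interval with half-length $x$ and center $O(1)$ is
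$$2\Phi(x/\sqrt\nu)-1+O(1/\nu).\tag{9}$$
A second-order expansion in $g$ now shows that the bootstrap probability equals
$$2\Phi\big(\sqrt{t/\nu}\big)-1+O(P/\nu^2)+o(\nu^{-1/2}).$$
Here $P/\nu^2\le CD^{-3/2}\nu^{-1/2}$. For $D$ large, this probability exceeds $\beta$ at $\sqrt t=z\sqrt\nu+0.01$. Coverage therefore implies
$$|B-\mu|\le z\sqrt{B(1-B/P)}+0.01 .$$

Put $\nu_0=\mu(1-\mu/P)$. The real solutions $B\in[\mu/2,2\mu]$ of this inequality form an interval with endpoints
$$\mu+z^2/2\pm(z\sqrt{\nu_0}+0.01)+o(1).$$
Choose $\mu$ so that $2z\sqrt{\nu_0}=k+3/4$ for an integer $k$. Then move $\mu$ by $O(1)$ so that the left endpoint has fractional part $0.1+o(1)$. This changes the length by $o(1)$, and the interval contains exactly $k$ integers. By (T6) and (9),
$$\mathcal C\le2\Phi\Big(\frac k{2\sqrt{\nu_0}}\Big)-1+o(\nu_0^{-1/2})=\beta-\frac{3\varphi(z)/4+o(1)}{\sqrt{\nu_0}}\le\beta-cP^{-1/3}.\qquad∎$$

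**The examples of Remark 2.** Take $a=1$ and $\mu=\lambda\to0$. When $B=0$, any signs $u_p$ give $\|\sum_pu_p(\hat f_p-\bar f)\|^2\le P<\|P\bar f\|^2$. So the Rademacher ball has coverage at most $\lambda+P^{-2}$.

For the $\ell_q$-norm take $\mu=0$. Then $\|P\bar f\|_q^q=P$, whereas $P^{-1}\|P(\bar f^\flat-\bar f)\|_q^q$ converges in probability to $\mathbb E|\mathrm{Poisson}(1)-1|^q$. This limit is less than $1$ for $q<2$.

## Appendix C. Proof for Kernel Ridge Regression

Identify functions with their coefficients in the basis $(\phi_j)$. Let $B$ be the diagonal operator with entries $\mu_j/(\mu_j+\rho)$, so that $\operatorname{tr}B\asymp\|B\|_F^2\asymp N$. On the first machine put
$$z_i=B^{1/2}(\phi_j(X_i))_j,\qquad\hat B=\frac1{n_0}\sum_iz_i\otimes z_i,\qquad A=I-B+\hat B .$$
The normal equations give $\hat f_1-f^*=Z-D$, where
$$Z=B^{1/2}A^{-1}\frac1{n_0}\sum_i\varepsilon_iz_i,\qquad D=B^{1/2}A^{-1}a,\qquad a=(I-B)B^{-1/2}f^* .$$
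For $f^*\in\mathcal F$, treating $j\le N$ and $j>N$ separately,
$$\|a\|^2\le\sup_j\frac{\rho^2j^{-2s_\circ}}{\mu_j(\mu_j+\rho)}\le CN^{-2s_\circ}\le\frac{CN}{n_0P}.$$

Assumption 3 gives $\|z_i\|^2\le CN$, and $\mathbb E\hat B=B$. Since $n_0\gg N\log n$, (T7) shows that $\|A-I\|\le1/10$ outside an event whose probability is smaller than any power of $1/n$. We always have $\|A^{-1}\|\le C/\rho\le Cn^{2s}$. So all moments of $\|A^{-1}\|$ are bounded.

Given the design, $Z$ is centered with covariance
$$\frac{\sigma^2}{n_0}B^{1/2}A^{-1}\hat BA^{-1}B^{1/2}\preceq\frac{\sigma^2}{n_0}\|A^{-1}\|B .$$
If $\mu_j\ge\rho$ and $\|A-I\|\le1/10$, then $\|\hat B^{1/2}A^{-1}\phi_j\|\ge\sqrt{0.4}-\sqrt{1.1}/9>1/2$. So at least $cN$ diagonal entries of $\operatorname{Cov}Z$ exceed $c/n_0$. By (T1), $|Z|_r^2\le CN/n_0$. Also $|D|_r\le C\|a\|$ and $\Gamma=\operatorname{Cov}Z+\operatorname{Cov}D$. Therefore
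$$\operatorname{tr}\Gamma\asymp\sqrt{M_4}\asymp|W|_r^2\asymp\frac N{n_0},\qquad v\asymp\frac{N}{n_0\sqrt{\min(N,P)}},\qquad\kappa\asymp\min\Big(1,\frac NP\Big).$$
As in Corollary 1, $\omega\to0$ uniformly over $\mathcal F$. Finally, $b=P\|\mathbb ED\|^2/v\le Cb_n$. Part 1 follows from Theorem 1.

For part 2 take $f^*=j^{-s_\circ}\phi_j$ with $j=\lceil N\rceil$. Then
$$\langle\mathbb ED,\phi_j\rangle=\frac\rho{\mu_j+\rho}\,j^{-s_\circ}\,\mathbb E\langle A^{-1}\phi_j,\phi_j\rangle\ge cN^{-s_\circ}.$$
Thus $b\ge cb_n\to\infty$, and $\mathcal C\le C/b\to0$. ∎

## Appendix D. Technical results

The first lemma concerns Gaussian forms. Differentiating in the coefficients and locating a mode is the method of Székely and Bakirov (2003); see also Roosta-Khorasani and Székely (2016).

**Lemma 2.** Let $G$ be a Gaussian form with standard deviation $\sigma_G>0$ and distribution function $F_G$. Put $\psi(z)=q_{\Phi(z)}(G)$.

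(a) The function $\psi$ is convex, and $\psi'\asymp\sigma_G$ on every fixed compact set. Consequently, for $x\ge0$,
$$c\min(1,x/\sigma_G)\le\big|F_G(q_\beta(G)\pm x)-\beta\big|\le Cx/\sigma_G .$$

(b) If $\beta>\beta_0$, then $q_\beta(G)$ is nondecreasing in each $a_j^2$, and $q_\beta(G)\ge c\sigma_G$.

*Proof.* (a) A finite Gaussian form is a convex function of the $g_j$. By Ehrhard's inequality (T3), $\Phi^{-1}\circ F_G$ is concave. This property and the Carbery–Wright bound pass to $L_2$-limits. So $F_G$ is continuous and $\psi$ is convex.

Since $\psi$ is monotone and $\mathbb E\psi(g)^2=\sigma_G^2$, we have $|\psi|\le C\sigma_G$ on compact sets. The Carbery–Wright bound gives $\psi(z)-\psi(z-1)\ge c\sigma_G$ there. Convexity turns these two facts into the bounds on $\psi'$.

(b) By (a), quantiles converge under $L_2$-limits. We may therefore assume that the sum is finite and contains an extra independent term $\sigma_0g_0$ with $\sigma_0>0$. The characteristic function of $G$ is
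$$e^{-\sigma_0^2\tau^2/2}\prod_j(1-2i\tau\lambda_j)^{-1/2}\exp\Big(-i\tau\lambda_j-\frac{a_j^2\tau^2}{2(1-2i\tau\lambda_j)}\Big).$$
Let $f_j$ be the density of $G+\lambda_j\chi_2^2$, with $\chi_2^2$ independent of $G$. Differentiating the characteristic function gives
$$\frac{\partial F_G}{\partial(a_j^2)}=\tfrac12f_j',\qquad\text{and}\qquad\frac{\partial F_G}{\partial\lambda_j}=2\lambda_jf_j'\quad\text{when }a_j=0 .$$

We claim that $f_j'(q)\le0$ at $q=q_\beta(G)$. Up to a constant, $G+\lambda_j\chi_2^2$ is a Gaussian form, so by (a) its distribution function is concave above its median. It therefore suffices to show that $\mathbb P(G+\lambda_j\chi_2^2>q)\le1/2$. This is clear if $\lambda_j=0$.

Let $\lambda_j>0$. A noncentral $\chi_1^2$ variable is the sum of a central one and an independent compound Poisson variable. So $G$ has the law of $\lambda_jg^2+R$ with $R$ independent of $g$. The $\chi_3^2$ law is the size-biased $\chi_1^2$ law. Defining $y$ by $\mathbb P(g^2\le y)=\beta$, we get
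$$\mathbb P(G+\lambda_j\chi_2^2>q)=\mathbb E\big[g^2\mathbf 1\{\lambda_jg^2+R>q\}\big]\le\mathbb E\big[g^2\mathbf 1\{g^2>y\}\big]=\mathbb P(\chi_3^2>y).$$
The inequality holds because both events have probability $1-\beta$. The last probability is below $1/2$ exactly when $\beta>\beta_0$. This proves the claim.

Hence the quantile is nondecreasing in $a_j^2$, and in $\lambda_j$ when $a_j=0$. Starting from $\sigma_0g_0$ and increasing first the $\lambda_j$ and then the $a_j^2$, we find $q_{\beta'}(G)\ge0$ for every $\beta'>\beta_0$. Taking $\beta'=(\beta_0+\beta)/2$ and using (a) gives $q_\beta(G)\ge c\sigma_G$. ∎

**Lemma 3.** For an array with $\|Y_p\|\le\epsilon$ and for any $y\in\mathbb H$,
$$\langle y,S\rangle\prec\langle\Sigma y,y\rangle^{1/2}+\epsilon\|y\|,\qquad\Sigma^{1/2}S\prec\Lambda+\epsilon^2,\qquad U\prec\Lambda+\epsilon^2 .$$

*Proof.* The first two bounds follow from (T1). For the third, write $U=\sum_k2\langle Y_k,S_{k-1}\rangle$ with $S_k=Y_1+\dots+Y_k$. The conditional variances sum to $\frac4P\sum_k\|\Sigma^{1/2}S_{k-1}\|^2\prec(\Lambda+\epsilon^2)^2$. Conditioning on $Y_k$ and using (T1),
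$$\mathbb E|\langle Y_k,S_{k-1}\rangle|^r\le C\,\mathbb E\big[\langle\Sigma Y_1,Y_1\rangle^{r/2}+\epsilon^{2(r-2)}\langle\Sigma Y_1,Y_1\rangle\big]\le C(\Lambda+\epsilon^2)^r/P .$$
Here we used $\langle\Sigma Y_1,Y_1\rangle\le\Lambda\epsilon^2$ and $\mathbb E\langle\Sigma Y_1,Y_1\rangle=\Lambda^2/P$. The martingale form of (T1) finishes the proof. ∎

The next lemma is Lindeberg's replacement argument, used for such statistics by Xu et al. (2019) and Wang and Xu (2022), among others.

**Lemma 4.** Let $D\ge1$. Suppose that
$$\mathbb E\|Y_1\|^2\le\epsilon^2,\qquad\mathbb E\big[\|Y_1\|^2\,Y_1\otimes Y_1\big]\preceq3\epsilon^2\,\mathbb E\,Y_1\otimes Y_1,$$
$$\Lambda\le D,\qquad P\,\mathbb E\ell_1^2\le D^2,\qquad P\,\mathbb E\ell_1^4\le D^2\epsilon^2 .$$
Then $|\mathbb Eh(V)-\mathbb Eh(G)|\le CD^3\epsilon[h]$.

*Proof.* Let $(Y_p^\circ,\ell_p^\circ)$ be Gaussian pairs with the same covariance. They satisfy the same hypotheses, with an extra factor $3$ in the last one. Indeed, if $A$ is the covariance of $Y^\circ_1$, then $\mathbb E[\|Y_1^\circ\|^2\,Y_1^\circ\otimes Y_1^\circ]=(\operatorname{tr}A)A+2A^2$.

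Replace the pairs one at a time. A pair $(Y,\ell)$ of either kind enters the statistic through $\Delta=2\langle Y,S'\rangle+\ell$, where $S'$ is the sum of the other vectors. For fixed $y$,
$$\mathbb E\langle y,S'\rangle^4\le3\langle\Sigma y,y\rangle^2+3\epsilon^2\|y\|^2\langle\Sigma y,y\rangle\le6D\|y\|^2\langle\Sigma y,y\rangle .$$
Hence $\mathbb E\Delta^4\le CD^3\epsilon^2/P$. Also $\mathbb E\Delta^2\le5D^2/P$, so $\mathbb E|\Delta|^3\le CD^3\epsilon/P$.

Given the other pairs, the first two moments of $\Delta$ are the same for both kinds. By Taylor's formula, the $P$ replacements cost at most $CD^3\epsilon[h]$. The resulting statistic differs from $G$ by $\sum_p\|Y_p^\circ\|^2-\operatorname{tr}\Sigma$. This has mean zero and variance $2\Lambda^2/P\le2\Lambda\operatorname{tr}\Sigma/P\le2D\epsilon^2$. ∎

The last lemma takes the place of eigenvalue conditions. It shows that, to the right of the mean, an indicator may be replaced by a function that is smooth at the coarse scale $u^3$. Fix a real Schwartz function $\chi$ whose Fourier transform $\hat\chi(\tau)=\int e^{i\tau x}\chi(x)\,dx$ equals $1$ on $[-1,1]$. Put
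$$h_t(x)=\int_{-\infty}^{(t-x)/u^3}\chi(y)\,dy .$$

**Lemma 5.** Fix $t_0>0$. Suppose that
$$\|Y_p\|\le\epsilon,\qquad|\ell_p|\le\epsilon,\qquad\tfrac12\le\Lambda\le2,\qquad P\,\mathbb E\|Y_1\|^4\le1,\qquad P\,\mathbb E\ell_1^2\le u^2 .$$
Then, for all $t\ge t_0$,
$$|\mathbb P(V\le t)-\mathbb Eh_t(V)|+|\mathbb P(G\le t)-\mathbb Eh_t(G)|\le C\epsilon u^{-6}.$$

*Proof.* We may assume that $\epsilon$ is small. Note that $P\ge\operatorname{tr}\Sigma/\epsilon^2\ge1/(2\epsilon^2)$. For a set $A$ of indices, $S_A$ and $U_A$ denote the sums restricted to $A$.

*Step 1: large values are nondegenerate.* We show that, for some $c_0>0$, w.h.p.
$$V\ge t_0/2\ \Longrightarrow\ \|\Sigma^{1/2}S\|\ge3c_0\sqrt u .$$
Let $\Pi$ be the spectral projector of $\Sigma$ onto the eigenvalues smaller than $u$, and let $m=\operatorname{tr}(\Sigma^2\Pi)$.

Suppose that $m\ge u$. The vectors $\Sigma^{1/2}\Pi Y_p$ have squared norm at most $u\epsilon^2$. Their operator $\Sigma^2\Pi$ has trace $m$ and Frobenius norm at most $u\sqrt m$. Lemma 3 for the off-diagonal terms and (T1) for the diagonal ones give
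$$\|\Sigma^{1/2}\Pi S\|^2-m\prec u\sqrt m+u\epsilon^2+\epsilon\sqrt{um}\le3\sqrt u\,m .$$
So $\|\Sigma^{1/2}S\|^2\ge u/2$ w.h.p.

Suppose that $m<u$. We have
$$V\le\|(I-\Pi)S\|^2+\sum_{p\ne q}\langle\Pi Y_p,\Pi Y_q\rangle+\sum_p\ell_p ,$$
and the last two terms are $\prec\sqrt u$. So w.h.p. $V\ge t_0/2$ implies $\|(I-\Pi)S\|^2\ge t_0/4$, and hence $\|\Sigma^{1/2}S\|^2\ge ut_0/4$.

Now let $A_0=\{1,\dots,\lfloor u^4P\rfloor\}$. By (T1), $\Sigma^{1/2}S_A\prec u^2$ for every $A\subset A_0$. The event
$$\mathcal E=\big\{\|\Sigma^{1/2}(S-S_{A_0})\|\ge2c_0\sqrt u\big\}$$
does not depend on the pairs in $A_0$, and it satisfies
$$\mathbb P(V\ge t_0/2,\ \mathcal E^c)\le C\epsilon^2.\tag{10}$$

*Step 2: Fourier decay on $\mathcal E$.* We show that
$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,e^{i\tau V}]\big|\le C\epsilon^2\qquad\text{for }u^{-3}\le|\tau|\le u^3/\epsilon.\tag{11}$$
We linearize on a small block of indices, as in Bickel et al. (1986). Let $M=\lceil2/\delta'\rceil$ and $\theta=(\tau u)^{-2}$. Then $\theta\le u^4$ and $\theta P\ge u^{-8}/2$. Choose disjoint blocks $A_1,\dots,A_{2M}\subset A_0$, each of size $\lfloor\theta P/(2M)\rfloor$, and let $A$ be their union.

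Condition on the pairs outside $A$ and put $x=S-S_A$. Then
$$V=V_0+\sum_{p\in A}\Delta_p+U_A,\qquad\Delta_p=2\langle Y_p,x\rangle+\ell_p,$$
where $V_0$ is fixed. Write $\mathbb E_x$ for the conditional expectation, $\Delta$ for one of the $\Delta_p$, and $\gamma^2=P\,\mathbb E_x\Delta^2$. We have $\gamma\ge2\|\Sigma^{1/2}x\|-u$. Minkowski's inequality and Lemma 3 give
$$P\,\mathbb E_x\Delta^4\prec P\,\mathbb E\big[\langle\Sigma Y_1,Y_1\rangle^2+\epsilon^4\|Y_1\|^4+\ell_1^4\big]\le C\epsilon^2 .$$
After removing from $\mathcal E$ a set of probability $C\epsilon^2$, determined by the pairs outside $A$, we therefore have
$$\gamma\ge c_0\sqrt u,\qquad P\,\mathbb E_x\Delta^4\le\epsilon^2/u .$$

By the Cauchy–Schwarz inequality, $|\tau|P\,\mathbb E_x|\Delta|^3\le\gamma u^{5/2}\le\gamma^2$. With Lyapunov's inequality this also gives $\tau^2\mathbb E_x\Delta^2\le1$. Taylor's formula then yields $|\mathbb E_xe^{i\tau\Delta}|\le1-\tau^2\gamma^2/(3P)$. So, for each block,
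$$\Big|\mathbb E_x\exp\Big(i\tau\sum_{p\in A_k}\Delta_p\Big)\Big|\le e^{-c\tau^2\gamma^2\theta}\le e^{-c/u}.\tag{12}$$

Write $U_A=\sum_{k,l}U_{kl}$, where $U_{kl}$ sums over $p\in A_k$ and $q\in A_l$ with $p\ne q$. For $k\ne l$ we have $2U_{kl}=U_{A_k\cup A_l}-U_{A_k}-U_{A_l}$. Lemma 3 therefore gives $\tau U_{kl}\prec|\tau|(\theta+\epsilon^2)\le2u$ for all $k,l$.

Expand $e^{i\tau U_A}$ to degree $M-1$. The remainder has expected modulus at most $Cu^M\le C\epsilon^2$. The polynomial consists of a bounded number of monomials in the $\tau U_{kl}$, each with bounded expected modulus. Each monomial involves at most $2M-2$ blocks. Integrating first over an unused block contributes the factor (12). This proves (11).

*Step 3: smoothing.* Let $\nu$ be the measure $\mathbb P(V\in\cdot\,,\mathcal E)$ and put $H(t)=\int h_t\,d\nu$. Then $|H'|\le Cu^{-3}$, and the Fourier transform of $dH$ is $\hat\nu(\tau)\hat\chi(u^3\tau)$. It equals $\hat\nu(\tau)$ for $|\tau|\le u^{-3}$. By (11) and (T4) with $T=u^3/\epsilon$,
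$$\sup_t|\nu(-\infty,t]-H(t)|\le C\epsilon^2\log(1/\epsilon)+C\epsilon u^{-6}.$$
By (10), on $\mathcal E^c$ we have $V<t_0/2$ up to probability $C\epsilon^2$. For such $V$ and for $t\ge t_0$,
$$|\mathbf 1\{V\le t\}-h_t(V)|\le\int_{t_0/(2u^3)}^\infty|\chi|\le C\epsilon^2 .$$
This proves the bound for $V$.

Finally, the array of $jP$ copies of $(Y_1,\ell_1)/\sqrt j$ satisfies the same hypotheses with the same $\epsilon$, and it has the same Gaussian counterpart $G$. By Lemma 4, applied with $\epsilon/\sqrt j$, its statistic converges in law to $G$ as $j\to\infty$. Since $F_G$ is continuous, the bound passes to $G$. ∎

## Appendix E. Tools

**(T1) Rosenthal's inequality** (Pinelis, 1994). For martingale differences $d_k$ in a Hilbert space and $r\ge2$,
$$\Big|\sum_kd_k\Big|_r\le C_r\Big|\sum_k\mathbb E_{k-1}\|d_k\|^2\Big|_{r/2}^{1/2}+C_r\Big(\sum_k\mathbb E\|d_k\|^r\Big)^{1/r}.$$
For independent centered $d_k$ with $\|d_k\|\le a$, the right side is at most $C_r\big((\sum_k\mathbb E\|d_k\|^2)^{1/2}+a\big)$.

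**(T2) Moment Efron–Stein inequality** (Boucheron et al., 2005). Let $\Psi$ be a function of independent variables, and let $\Psi_p'$ be its value when the $p$-th variable is replaced by an independent copy. With $\mathbb E'$ denoting expectation over the copies and $r\ge2$,
$$|\Psi-\mathbb E\Psi|_r\le C_r\Big|\Big(\sum_p\mathbb E'(\Psi-\Psi_p')^2\Big)^{1/2}\Big|_r .$$

**(T3) Gaussian inequalities.** For a standard Gaussian measure $\gamma$, convex sets $A,B$ and $\theta\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B))$$
(Ehrhard, 1983). For a nonconstant quadratic polynomial $G$ in Gaussian variables, $\sup_t\mathbb P(|G-t|\le x\sqrt{\operatorname{Var}G})\le C\sqrt x$ (Carbery and Wright, 2001).

**(T4) Esseen's smoothing inequality** (Petrov, 1975, Chapter V). Let $F$ be bounded and nondecreasing. Let $H$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. If $\hat F,\hat H$ are their Fourier–Stieltjes transforms, then for every $T>0$
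$$\sup|F-H|\le C\int_{-T}^T\frac{|\hat F(\tau)-\hat H(\tau)|}{|\tau|}\,d\tau+\frac{C\sup|H'|}T .$$

**(T5) Occupancy statistics** (Quine and Robinson, 1984; see also Klein et al., 2019). Throw $k$ balls uniformly into $m$ cells, where $m\ge4$ and $1/2\le k/m\le2$. The standardized number of pairs sharing a cell is within Kolmogorov distance $Cm^{-1/2}$ of the standard normal law.

**(T6) Binomial local expansion** (Stirling's formula). Let $B$ be binomial with success probability $\alpha$, mean $\mu$ and variance $\nu$. Put
$$\varphi_\nu(y)=\frac{\varphi(x)}{\sqrt\nu}\Big(1+\frac{(1-2\alpha)(x^3-3x)}{6\sqrt\nu}\Big),\qquad x=\frac y{\sqrt\nu}.$$
Then $\sum_{k\in\mathbb Z}|\mathbb P(B=k)-\varphi_\nu(k-\mu)|=o(\nu^{-1/2})$ uniformly as $\nu\to\infty$.

**(T7) Operator Bernstein inequality** (Hsu et al., 2012). Let $A_1,\dots,A_m$ be i.i.d. centered self-adjoint operators with $\|A_i\|\le a$, $\|\mathbb EA_i^2\|\le a'$ and $\operatorname{tr}\mathbb EA_i^2\le a'k$. Then for $t>0$
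$$\mathbb P\Big\{\Big\|\frac1m\sum_iA_i\Big\|>\sqrt{\frac{2a't}m}+\frac{at}{3m}\Big\}\le\frac{2kt}{e^t-t-1}.$$
In Appendix C it is applied to $A_i=z_i\otimes z_i-B$, with $a,a',k\asymp N$ and $t=cn_0/N$.
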